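\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tb}{\boldsymbol\theta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Feature ranking in multi-label Markov Networks loses only a logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feature ranking scores each feature separately, so it may overlook features that are useful only together. We prove that in Markov Networks this effect is at most logarithmic. If the labels follow an Ising model, a network of higher order or a logistic classifier chain, then the mutual information between features and labels is bounded by the sum of the individual scores, multiplied by a logarithm of the size of the coefficients. The bound is dimension-free and holds for every feature distribution with a Gaussian noise component. A polylogarithmic version holds for all log-concave feature distributions. A third version allows arbitrary labels and bounds the likelihood ratio of every Markov Network by the score statistic. These inequalities compare the top $k$ features of a ranking with the best subset of size $k$, for all $k$ at once. For independent standard Gaussian features we find the worst-case ratio exactly: it is $(1+1/H)\log(1+H)$, where $H$ bounds the curvature of the log-likelihood in the features. Earlier guarantees deteriorate polynomially as the coefficients grow.
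\end{abstract}

\end{frontmatter}

\section{Introduction}
In multi-label classification an object, such as a document, an image or a patient, has features $\x=(x_1,\ldots,x_p)^T$ and binary labels $\y=(y_1,\ldots,y_K)^T$, and the labels are to be predicted from the features \cite{TK,ZZ}. There are often thousands of features, so a search over their subsets is out of reach. The usual substitute is feature ranking (FR): one scores each feature separately and keeps those at the top of the list.

Teisseyre \cite{Teisseyre} proposed to fit a Markov Network to the labels alone, and to rank each feature by the score statistic for adding it to the network. He proved that a relevant feature receives a large score. In his conclusions he points to what such a theorem leaves open: a ranking ignores both the redundancy and the joint relevance of features. The second issue is the harder one, since it is present even for independent features. If a label is the parity of two features, then both look useless, although together they determine the label. Without a model, therefore, no guarantee for FR is possible \cite{CVC,GE}.

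We ask how much FR can lose when the labels are described by a Markov Network. A satisfactory answer should have the following properties.
\begin{itemize}
\item It should compare the selected features with the best subset of the same size.
\item It should allow interactions between labels of any order and strength.
\item It should not depend on $p$, and should remain useful for large coefficients.
\item It should survive an incorrect specification of the model.
\end{itemize}
Our answer is based on the between-class variance $\eta_j=\Var(\E[x_j|\y])$, which is the population score statistic in the saturated network. We prove inequalities of the form
\begin{equation}
\label{informal}
I(\x_S;\y)\leq(\textrm{logarithmic factor})\cdot\sum_{j\in S}\eta_j .
\end{equation}
The left side is the joint relevance of a set $S$ of features. The right side is additive, so among sets of a given size it is maximized by ranking. The reason behind (\ref{informal}) is that in a Markov Network $\log P(\y|\x)$ is concave in $\x$, however the labels interact. Moving the features towards their class mean then makes the labels no harder to predict, and so the class means must carry a share of the information.

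Section \ref{related} reviews earlier work. Section \ref{main} states three versions of (\ref{informal}) and discusses their assumptions. Section \ref{methods} derives guarantees for ranking and for forward selection, and shows that the logarithm is sharp. Section \ref{conclusions} lists open questions. The proofs are in the Appendix.

\section{Related work}
\label{related}
Multi-label filters differ in what a feature is compared with: single labels (Binary Relevance), the whole label vector (Label Powerset, LP) \cite{DV}, or each label given the others \cite{Teisseyre}. Our guarantees concern scores of the LP type. The theory of sure screening \cite{FS} shows that a ranking retains the relevant features, but it assumes that each of them has a marginal signal.

Comparisons with the best subset come from submodular optimization. Mutual information is submodular when the features are independent given the labels \cite{KG}. This fails when several features act on the same label. Das and Kempe \cite{DK} introduced the submodularity ratio and bounded it for least squares. Recent work on multi-label selection states its guarantee in terms of this ratio \cite{Tang}. The closest result to ours is due to Elenberg et al.\ \cite{EKDN}. For a log-likelihood that is $m$-strongly concave and $M$-smooth on sparse parameters, they bound the ratio below by $m/M$. They also show that ranking attains a fraction of order $\max\{m/(kM),(m/M)^2\}$ of the optimum. Their theorems apply to general objectives and fixed designs, which ours do not. However, already for one logistic label and one Gaussian feature, $m/M$ is of order $R^{-3}$ on coefficients of size up to $R$. Theorem \ref{T3} below depends on $\log R$.

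In information theory, Efroimovich \cite{Ef} and Aras et al.\ \cite{ALPC} bound mutual information by the dimension times a logarithm of the Fisher information. In (\ref{informal}) the dimension is replaced by the sum of the scores, which can be arbitrarily smaller. For standard Gaussian features, the second inequality of Theorem \ref{T1} can also be assembled from the HSI inequality \cite{LNP} and a bound on the Stein discrepancy \cite{CFP}, although we have not seen this stated. The Gaussian half of our proof uses the F\"ollmer process as in \cite{Lehec,EM}. The new steps are those that handle non-Gaussian features and arbitrary labels. Theorem \ref{T2} relies on the slicing theorem \cite{KL} and on Klartag's isoperimetric bound \cite{Kl}. The idea of comparing a log-concave vector with a Gaussian one by stochastic localization (Lemma \ref{L3}) is taken from \cite{EL,BK}.

\section{Joint relevance and individual relevance}
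\label{main}
We first fix notation. Vectors are in bold, $|\cdot|$ is the Euclidean norm and logarithms are natural. The letters $c,C$ denote positive universal constants, and $\g$ is a standard Gaussian vector. Features have finite variances and are centred. Label vectors of probability zero are discarded. For $S\subseteq\{1,\ldots,p\}$ let $\x_S=(x_j)_{j\in S}$ and
\begin{equation*}
\m_{\y}=\E[\x_S|\y],\qquad \eta_j=\Var(\E[x_j|\y]),\qquad \eta(S)=\sum_{j\in S}\eta_j=\E|\m_{\y}|^2 .
\end{equation*}
The \textit{gain} of a model $Q(\y|\x_S)$ is $G(Q)=\E\log[Q(\y|\x_S)/P(\y)]$. It is the expected log-likelihood ratio against the best model without features. We always have $G(Q)\leq I(\x_S;\y)$, with equality for the true conditional distribution.

\subsection{Markov Networks and the score statistic}
By a Markov Network we mean a model
\begin{equation}
\label{network}
Q(\y|\x)=\frac{1}{Z(\x)}\exp\left[b_{\y}+\tb_{\y}^T\x\right]
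\end{equation}
with arbitrary numbers $b_{\y}$ and vectors $\tb_{\y}$. Its \textit{diameter} is $R=\max_{\y,\y'}|\tb_{\y}-\tb_{\y'}|$. The Ising models of \cite{Teisseyre} have $b_{\y}$ quadratic in $\y$, and $\tb_{\y}$ linear (constant interactions) or quadratic (feature-dependent interactions).

We call a positive model $Q$ \textit{log-concave with curvature at most $H$} if it is twice continuously differentiable in $\x$ and
\begin{equation}
\label{curv}
0\preceq-\nabla^2_{\x}\log Q(\y|\x)\preceq H\cdot\Id\qquad\textrm{for all }\x,\y .
\end{equation}
For (\ref{network}) this Hessian is the covariance of $\tb_{\y}$ under $Q(\cdot|\x)$. Hence (\ref{curv}) holds with $H=R^2/4$, whatever the interactions $b_{\y}$ are. A logistic classifier chain with feature coefficients $\ba_1,\ldots,\ba_K$ satisfies (\ref{curv}) with $H=\sum_l|\ba_l|^2/4$.

Suppose that we fit (\ref{network}) without features to $n$ observations, and test the addition of $x_j$. Rao's score statistic \cite{Rao} is then $n\hat\eta_j/\widehat{\Var}(x_j)$, where
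\begin{equation}
\label{etahat}
\hat\eta_j=\frac1n\sum_{\y}n_{\y}(\bar x_{j,\y}-\bar x_j)^2 .
\end{equation}
Here $n_{\y}$ counts the observations with label vector $\y$, $\bar x_{j,\y}$ is the mean of $x_j$ over them, and $\bar x_j$ is the overall mean. We therefore call $\eta_j$ the \textit{score} of $x_j$.

The lower bound on joint relevance is standard. We say that $\x$ is \textit{$v$-sub-Gaussian} if $\E\exp(\bu^T\x)\leq\exp(v|\bu|^2/2)$ for all $\bu$. The constant $v$ measures redundancy. It equals $1$ for independent standard Gaussian features or independent random signs.

\begin{Proposition}
\label{P1}
Let $\x_S$ be $v$-sub-Gaussian, and let $Q_S(\y|\x_S)\propto P(\y)\exp[\m_{\y}^T\x_S/v-|\m_{\y}|^2/(2v)]$. Then, for arbitrary labels,
\begin{equation*}
I(\x_S;\y)\geq G(Q_S)\geq\frac{\eta(S)}{2v}.
\end{equation*}
\end{Proposition}

\subsection{Properties of the score statistic under correct specification}
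We say that $\x$ has a \textit{Gaussian component of size $s>0$} if it is distributed as $\w+s\g$ with $\w$ independent of $\g$. The vector $\w$ is arbitrary: it may be discrete or multimodal, and its coordinates may be dependent. Define the increasing function
\begin{equation*}
\Lambda(H)=\left(1+\frac1H\right)\log(1+H),\qquad 1\leq\Lambda(H)\leq1+\log(1+H).
\end{equation*}

\begin{Theorem}
\label{T1}
Let $\x_S$ have a Gaussian component of size $s$, and let $P(\y|\x_S)$ be log-concave with curvature at most $H$. Then
\begin{equation}
\label{T1a}
I(\x_S;\y)\leq\frac{\Lambda(s^2H)}{2s^2}\sum_{j\in S}\eta_j .
\end{equation}
Moreover, with $T=\E|\nabla\log P(\y|\x_S)|^2$, we have for every $r\geq e$
\begin{equation}
\label{T1b}
I(\x_S;\y)\leq\frac{\eta(S)\log r}{2s^2}+\frac{s^2T}{2r}.
\end{equation}
\end{Theorem}

The proof is in \ref{proofT1}. The model enters (\ref{T1a}) only through $\Lambda$, which grows slowly: $\Lambda(100)<4.7$ and $\Lambda(10^6)<14$. The size of $S$, the interactions $b_{\y}$ and the probabilities of rare label vectors play no role. The factor $s^{-2}$ accounts for suppressor variables. For example, let $x_1=w+sg_1$, $x_2=w+sg_2$, and let the label depend on $(x_1-x_2)/s$. The information then does not depend on $s$, while both scores are proportional to $s^2$.

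The theorem assumes that $P(\y|\x_S)$ is log-concave. This follows from log-concavity of $P(\y|\x)$ when the features are jointly Gaussian, or independent with log-concave densities (Lemma \ref{L1}).

Uniform features, which appear in the simulations of \cite{Teisseyre,DV}, have no Gaussian component. The next result covers them.

\begin{Theorem}
\label{T2}
Let $\x_S$ have a log-concave density and identity covariance, and let $P(\y|\x_S)$ be log-concave with curvature at most $H$. Then for every $\varepsilon\in(0,1]$
\begin{equation*}
I(\x_S;\y)\leq C\log^3\left(\frac{2|S|(2+H)}{\varepsilon}\right)\sum_{j\in S}\eta_j+\varepsilon .
\end{equation*}
\end{Theorem}

The proof is in \ref{proofT2}. Independence is not assumed. For a general covariance matrix $\Sigma_S$, the theorem applies to the whitened features, and the sum of scores becomes $\tr(\Sigma_S^{-1}\Cov(\m_{\y}))$.

\subsection{Properties of the score statistic under incorrect specification}
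In practice a network is fitted to labels that were not generated by one. The natural benchmark is then the gain that a network can achieve on $\x_S$.

\begin{Theorem}
\label{T3}
Let $\x_S$ have a Gaussian component of size $s$, and let the labels depend on the features in an arbitrary way. Every Markov Network $Q(\y|\x_S)$ of diameter at most $R$ satisfies
\begin{equation*}
G(Q)\leq\frac{6+\log\max(1,sR)}{2s^2}\sum_{j\in S}\eta_j .
\end{equation*}
\end{Theorem}

The proof is in \ref{proofT3}. Classical theory says that the score statistic and the likelihood ratio agree near the null hypothesis, in fixed dimension. Theorem \ref{T3} and Proposition \ref{P1} compare their population values far from the null hypothesis and in any dimension. A set of features with a small total score can therefore be rejected without fitting any model to it.

\subsection{Why these assumptions?}
\label{why}
The first example shows that the node-wise score of \cite{Teisseyre} cannot replace $\eta_j$. That score sums, over $l$, the score statistics for adding $x_j$ to the logistic regression of $y_l$ on the other labels (we include an intercept). Code the labels by $\pm1$, let $x_1,x_2$ be independent standard Gaussian, and let
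\begin{equation*}
P(\y|\x)\propto\exp[\beta y_1y_2+x_1(y_1+y_2)+ax_2y_3],\qquad 0<a\leq1 .
\end{equation*}
The curvature is at most $4$. Put $q=P(y_1\neq y_2)\leq e^{-2\beta}$. By symmetry, the population regression of $y_1$ on the other labels has constant weights $q(1-q)$. Its residual is at most $q+1\{y_1\neq y_2\}$ in absolute value. Since $P(y_1\neq y_2|x_1)$ decreases in $|x_1|$, the covariance of $x_1$ with this residual is at most $2q$ in absolute value. The variance of $x_1$ not explained by $y_2,y_3$ is at least $1-2/\pi$. The same holds with $y_1,y_2$ exchanged, and $y_3$ contributes nothing. Hence the node-wise score of $x_1$, per observation, is $O(q)$. For any $a$ and large $\beta$, the feature $x_2$ is therefore ranked first. Yet $I(x_1;\y)$ stays bounded away from zero, whereas $I(x_2;\y)\to0$ as $a\to0$.

The second example shows that discrete features outside $S$ can destroy the logarithmic bound. Let $x_1,\ldots,x_p$ be independent fair bits and $u=x_1+x_2+2\sum_{j\geq3}x_j$. Let $\iota(\y)$ be the integer whose $K=\lceil\log_2(2p)\rceil$ binary digits are the labels, and let $P(\y|\x)\propto\exp[-5(\iota(\y)-u)^2]$. This is an Ising model with constant interactions. Its curvature is $O(p)$, because the conditional variance of $\iota(\y)$ is bounded. We have $P(\iota(\y)\neq u)<0.014$, so the labels nearly determine the parity of $x_1+x_2$, and $I(x_1,x_2;\y)\geq1/2$ by Fano's inequality. On the other hand, $\E[x_1|u]$ equals $1/2$ for odd $u$ and $u/(2p-2)$ for even $u$. Thus $\eta_1=\eta_2\leq1/(8p-8)$, and the loss is at least linear in $H$.

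\section{Feature ranking methods and feature selection methods}
\label{methods}
We now turn the inequalities into guarantees for two procedures. Let $\OPT_k=\max_{|S|\leq k}I(\x_S;\y)$. The proofs for this section are in \ref{proofT4} and \ref{proofP2}.

\subsection{Feature ranking}
Algorithm \ref{alg} ranks the features by their estimated scores. After the observations are grouped by label vector, it takes $O(np)$ operations.

\begin{algorithm}[ht!]
\caption{Feature ranking based on the saturated network}
\label{alg}
\KwData{$n$ observations of $(\x,\y)$}
Group the observations by label vector\;
\For{$j\leftarrow1$ \KwTo $p$}{Compute $\hat\eta_j$ from (\ref{etahat})\;}
\KwOut{The features in decreasing order of $\hat\eta_j$}
\end{algorithm}

We analyse the population rankings. Let $A_k$ consist of the $k$ features with the largest scores $\eta_j$. Let $B_k$ consist of the $k$ features with the largest information gains $I(x_j;\y)$. The latter is the method called \textit{lp ig} in \cite{Teisseyre}.

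\begin{Theorem}
\label{T4}
The following statements hold for every $k$. In (a) and (b), assume that $P(\y|\x)$ is log-concave with curvature at most $H$.
\begin{itemize}
\item[(a)] Let $\x$ be Gaussian with $s^2\Id\preceq\Cov(\x)\preceq v\Id$, and put $F=(v/s^2)\Lambda(vH)$. Then $I(\x_{A_k};\y)\geq\OPT_k/F$. If the features are independent, the same holds for $B_k$.
\item[(b)] Let the features be independent, with log-concave densities and unit variances. For $\varepsilon\in(0,1]$ put $F=C\log^4(2k(2+H)/\varepsilon)$. Then $I(\x_{A_k};\y)\geq(\OPT_k-\varepsilon)/F$, and the same holds for $B_k$.
\item[(c)] Let $\x$ be $v$-sub-Gaussian with a Gaussian component of size $s$, and let the labels be arbitrary. For every Markov Network $Q$ of diameter at most $R$ that uses at most $k$ features,
\begin{equation*}
G(Q_{A_k})\geq\frac{s^2}{v}\cdot\frac{G(Q)}{6+\log\max(1,sR)} .
\end{equation*}
\end{itemize}
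\end{Theorem}

For independent standard Gaussian features, part (a) gives the factor $\Lambda(H)$. This is the exact worst case.

\begin{Proposition}
\label{P2}
Fix $H>0$. Consider all $p$, $K$, $k$ and all Ising models with curvature at most $H$, with independent standard Gaussian features and $\OPT_k>0$. Then
\begin{equation*}
\sup\frac{\OPT_k}{I(\x_{A_k};\y)}=\sup\frac{\OPT_k}{I(\x_{B_k};\y)}=\left(1+\frac1H\right)\log(1+H).
\end{equation*}
In particular, the function $\Lambda$ in (\ref{T1a}) cannot be decreased.
\end{Proposition}

Rough estimates of the scores suffice. If $\eta_j/2-\delta/k\leq\hat\eta_j\leq2\eta_j+\delta/k$ for all $j$, then the first $k$ features returned by Algorithm \ref{alg} have total score at least $\eta(A_k)/4-\delta$. The proof of Theorem \ref{T4} uses $A_k$ only through its total score.

\subsection{Feature selection}
Forward selection starts from $A=\emptyset$ and repeatedly adds the feature that maximizes $I(x_j;\y|\x_A)$. It comes arbitrarily close to the optimum, at the price of a larger subset.

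\begin{Theorem}
\label{T5}
Assume the setting of Theorem \ref{T4}(a), with $\varepsilon=0$, or of Theorem \ref{T4}(b). For all disjoint sets $A,S$ with $|S|\leq k$,
\begin{equation}
\label{subm}
I(\x_S;\y|\x_A)\leq F\sum_{j\in S}I(x_j;\y|\x_A)+\varepsilon .
\end{equation}
After $r$ steps, forward selection attains information at least $(1-e^{-r/(Fk)})(\OPT_k-\varepsilon)$.
\end{Theorem}

Thus, for independent standard Gaussian features, mutual information has submodularity ratio at least $1/\Lambda(H)$.

\section{Conclusions and future work}
\label{conclusions}
Under the stated conditions on the features, joint relevance in a Markov Network exceeds the sum of individual scores by at most logarithmic factors. A single ranking is then nearly optimal for all subset sizes, and the interactions between labels do not affect the guarantee.

Our results concern population quantities and logarithmic loss, and three questions remain. First, $\hat\eta_j$ is accurate only when typical label vectors occur repeatedly in the sample, so the method suits a moderate number of labels. Section \ref{why} rules out the node-wise score as a substitute, but another statistic may work for large $K$. Secondly, Theorem \ref{T3} covers binary features with added Gaussian noise, and we do not know whether it has an analogue for independent binary features without noise. Finally, we do not know whether Theorem \ref{T2} holds with the single factor $\log(2+H)$.

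\appendix
\section{}
Except in Lemma \ref{L1}, \ref{proofT4} and \ref{proofP2}, we write $\x$ for $\x_S$, $d$ for $|S|$ and $\eta$ for $\eta(S)$. When $P(\y|\x)$ is log-concave we put $V_{\y}(\x)=-\log[P(\y|\x)/P(\y)]$. Then $V_{\y}$ is convex and
\begin{equation}
\label{norm}
I(\x;\y)=-\E V_{\y}(\x),\qquad\sum_{\y}P(\y)e^{-V_{\y}(\z)}=1\quad\textrm{for all }\z .
\end{equation}

\subsection{Proof of Proposition \ref{P1}}
Let $Z(\x)=\sum_{\y}P(\y)\exp[\m_{\y}^T\x/v-|\m_{\y}|^2/(2v)]$. Sub-Gaussianity gives $\E Z(\x)\leq1$, so $\E\log Z(\x)\leq0$. Hence $G(Q_S)=\eta/v-\eta/(2v)-\E\log Z(\x)\geq\eta/(2v)$. \qed

\subsection{Auxiliary facts}
We use the following published results.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(F2)] If $0\preceq\nabla^2W\preceq\Id$, then $W(\z)\geq W(0)+\nabla W(0)^T\z+\frac12|\nabla W(\z)-\nabla W(0)|^2$ \cite[Theorem 2.1.5]{Nesterov}.
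\item[(F3)] A log-concave distribution on $\mathbb R^d$ with covariance $A$ satisfies $\Var f\leq C\log(2d)\|A\|\,\E|\nabla f|^2$ for smooth $f$, where $\|\cdot\|$ is the operator norm \cite{Kl}.
\item[(F4)] There is a universal $C_0\geq1$ such that every log-concave density on $\mathbb R^r$ with identity covariance is at most $C_0^r$ \cite{KL}.
\end{itemize}
We also use the variational inequality $\E_\pi f\leq KL(\pi,\nu)+\log\E_\nu e^f$.

\begin{Lemma}
\label{L1}
Let $P(\y|\x)$ be log-concave with curvature at most $H$. If the features are independent with log-concave densities, then $P(\y|\x_S)$ is log-concave with curvature at most $H$. If $\x$ is Gaussian with $s^2\Id\preceq\Cov(\x)\preceq v\Id$, then $P(\y|\x_S)$ is log-concave with curvature at most $Hv/s^2$.
\end{Lemma}
\begin{proof}
In both cases $\x=D\x_S+\z$ for a matrix $D$ and a log-concave vector $\z$ independent of $\x_S$. In the first case $\|D\|=1$. In the second case $s^2DD^T\preceq D\Cov(\x_S)D^T\preceq v\Id$. By (F1), $P(\y|\x_S)=\E_{\z}P(\y|D\x_S+\z)$ is log-concave. Differentiation gives
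\begin{equation*}
-\nabla^2\log P(\y|\x_S)=D^T\left(\E[\nabla^2V_{\y}|\x_S,\y]-\Cov(\nabla V_{\y}|\x_S,\y)\right)D\preceq H\|D\|^2\Id .\qedhere
\end{equation*}
\end{proof}

\begin{Lemma}
\label{L2}
Let $0\preceq\nabla^2V\preceq H\cdot\Id$, $t>0$ and $e^{-W(\z)}=\E e^{-V(\z+\sqrt t\g)}$. Let $\mu_{\z}$ have density proportional to $\exp[-V(\bu)-|\bu-\z|^2/(2t)]$. Then the mean of $\mu_{\z}$ is $\z-t\nabla W(\z)$, and $0\preceq\nabla^2W\preceq\frac{H}{1+tH}\Id$.
\end{Lemma}
\begin{proof}
Differentiating once gives the mean. Differentiating twice gives $\nabla^2W=\Id/t-\Cov(\mu_{\z})/t^2$. The Cram\'er--Rao inequality for a location parameter gives $\Cov(\mu_{\z})\succeq(H+1/t)^{-1}\Id$, which proves the upper bound. The lower bound is (F1).
\end{proof}

\begin{Lemma}
\label{L3}
Let $\z$ have a log-concave density on $\mathbb R^d$ with mean $\m$ and covariance $\Sigma$. Let $\delta\in(0,1/2]$ and $\tau=c/(\log(2d)\log(2d/\delta))\leq1$, for a suitable universal $c$. If $0\preceq\nabla^2f\preceq H\cdot\Id$, then
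\begin{equation*}
\E f(\m+\sqrt\tau\,\Sigma^{1/2}\g)\leq\E f(\z)+\delta H\tr\Sigma .
\end{equation*}
\end{Lemma}
\begin{proof}
Put $h=H\tr\Sigma$. After an affine change of variables, $\z$ has mean $0$ and identity covariance, $f$ is convex, and $\Delta f\leq h$.

We use stochastic localization \cite{Eldan}, in the form described in \cite{KLnotes}. Let $\ba_t$ and $A_t$ be the mean and covariance of $\z$ given $t\z+\mathbf B_t$, where $\mathbf B$ is an independent Brownian motion. This conditional distribution is log-concave, and we denote its expectation by $\E_t$. For another Brownian motion $\mathbf W$,
\begin{equation*}
d\ba_t=A_t\,d\mathbf W_t,\qquad dA_t=\sum_iM_i\,dW_{i,t}-A_t^2\,dt,\qquad M_i=\E_t[\bar z_i\bar{\z}\bar{\z}^T],\quad\bar{\z}=\z-\ba_t .
\end{equation*}
For a unit vector $\bu$ let $D=\E_t[(\bu^T\bar{\z})\bar{\z}\bar{\z}^T]$. By the Cauchy--Schwarz inequality and (F3),
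\begin{equation*}
\sum_i|M_i\bu|^2=\|D\|_F^2=\E_t[(\bu^T\bar{\z})\,\bar{\z}^TD\bar{\z}]\leq C\sqrt{\log(2d)}\,\|A_t\|^{3/2}\|D\|_F .
\end{equation*}
Let $\zeta$ be the first time at which $\|A_t-\Id\|=1/2$. Before $\zeta$ we thus have $\|\sum_iM_i^2\|\leq\omega$, where $\omega=C\log(2d)\geq1$.

Let $N_t$ be the martingale part of $A_t$, stopped at $\zeta$. The second derivative of $\tr e^N$ in a symmetric direction $M$ is at most $\tr(M^2e^N)$. Hence It\^o's formula gives $\E\tr e^{\lambda N_t}\leq de^{\lambda^2\omega t/2}$ for real $\lambda$. Put $t_0=1/(32\omega\log(2d/\delta))\leq1/9$. Up to time $\min(\zeta,t_0)$, the drift of $A_t$ contributes at most $9t_0/4\leq1/4$ in norm. Therefore
\begin{equation*}
P(\zeta\leq t_0)\leq P(\|N_{t_0}\|\geq1/4)\leq2d\,e^{-1/(32\omega t_0)}=\delta .
\end{equation*}

The function $f_t(\ba)=\E f(\ba+\frac12\sqrt{t_0-t}\,\g)$ is convex and satisfies $\Delta f_t\leq h$. The drift of $f_t(\ba_t)$ is $\frac12\tr[(A_t^2-\Id/4)\nabla^2f_t]$. It is non-negative before $\zeta$, and at least $-h/8$ afterwards. The stochastic integral is a martingale, since $\nabla f_t$ grows at most linearly and $\z$ has all moments. By Jensen's inequality,
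\begin{equation*}
\E f(\z)\geq\E f(\ba_{t_0})\geq f_0(0)-\delta t_0h/8 .
\end{equation*}
This proves the claim with $\tau=t_0/4$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\label{proofT1}
By rescaling we assume $s=1$. Let $\x_t=\w+\mathbf B_t$ for $t\in[0,1]$, where $\mathbf B$ is a Brownian motion independent of $\w$. We take $\x=\x_1$ and draw $\y$ from $P(\y|\x)$. Define
\begin{equation*}
e^{-V_{\y,t}(\z)}=\E e^{-V_{\y}(\z+\sqrt{1-t}\,\g)},\qquad J(t)=\E|\nabla V_{\y,t}(\x_t)|^2 ,
\end{equation*}
where the first expectation is over $\g$ only. Then $P(\y|\x_t)=P(\y)e^{-V_{\y,t}(\x_t)}$, so (\ref{norm}) holds for $\x_t$ and $V_{\y,t}$. By Lemma \ref{L2},
\begin{equation}
\label{hess}
0\preceq\nabla^2V_{\y,t}\preceq h(t)\Id,\qquad h(t)=\frac{H}{1+(1-t)H}.
\end{equation}

\textit{Step 1: the information in $\w$.} We claim that
\begin{equation}
\label{key}
2I(\w;\y)+J(0)\leq\eta .
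\end{equation}
Write $W_{\y}=V_{\y,0}$ and $\bu_{\y}=\nabla W_{\y}(0)$. Since $h(0)\leq1$, we can apply (F2). Expanding the square gives
\begin{equation*}
W_{\y}(\w)\geq W_{\y}(0)+\bu_{\y}^T\big(\w-\nabla W_{\y}(\w)\big)+\tfrac12|\bu_{\y}|^2+\tfrac12|\nabla W_{\y}(\w)|^2 .
\end{equation*}
By Lemma \ref{L2}, $\w-\nabla W_{\y}(\w)=\E[\x|\w,\y]$, and the expectation of this vector given $\y$ is $\m_{\y}$. By (\ref{norm}) and Jensen's inequality, $\E W_{\y}(0)\geq0$. Taking expectations, we obtain
\begin{equation*}
-I(\w;\y)\geq\E\left[\bu_{\y}^T\m_{\y}+\tfrac12|\bu_{\y}|^2\right]+\tfrac12J(0)\geq-\tfrac12\eta+\tfrac12J(0),
\end{equation*}
which is (\ref{key}).

\textit{Step 2: the information in the Gaussian component.} Given $\y$, Girsanov's theorem gives $d\x_t=-\nabla V_{\y,t}(\x_t)\,dt+d\tilde{\mathbf B}_t$ for a Brownian motion $\tilde{\mathbf B}$. Also $\partial_tV_{\y,t}=\frac12|\nabla V_{\y,t}|^2-\frac12\Delta V_{\y,t}$. By It\^o's formula,
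\begin{equation*}
dV_{\y,t}(\x_t)=-\tfrac12|\nabla V_{\y,t}|^2dt+\nabla V_{\y,t}^T\,d\tilde{\mathbf B}_t,\qquad d\,\nabla V_{\y,t}(\x_t)=\nabla^2V_{\y,t}\,d\tilde{\mathbf B}_t .
\end{equation*}
Both stochastic integrals are square integrable by (\ref{hess}), and the identities extend to $t=1$ by continuity. Hence
\begin{equation}
\label{ito}
I(\x;\y)=I(\w;\y)+\frac12\int_0^1J(t)\,dt,\qquad J'(t)=\E\|\nabla^2V_{\y,t}(\x_t)\|_F^2 .
\end{equation}
Applying the Laplacian to the identity $\sum_{\y}P(\y)e^{-V_{\y,t}}=1$ shows that $\E\Delta V_{\y,t}(\x_t)=J(t)$. By (\ref{hess}) we have $\|\nabla^2V_{\y,t}\|_F^2\leq h(t)\Delta V_{\y,t}$. Therefore $0\leq J'\leq hJ$, and
\begin{equation}
\label{Jbound}
J(t)\leq\frac{(1+H)J(0)}{1+(1-t)H}\leq\frac{J(0)}{1-t},\qquad J(t)\leq J(1)=T .
\end{equation}
The first bound gives $\int_0^1J\leq\Lambda(H)J(0)$. Together with (\ref{key}) and (\ref{ito}), this yields
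\begin{equation*}
2I(\x;\y)\leq\eta+(\Lambda(H)-1)J(0)\leq\Lambda(H)\eta ,
\end{equation*}
which is (\ref{T1a}). Splitting the integral at $1-1/r$, the other two bounds in (\ref{Jbound}) give $\int_0^1J\leq J(0)\log r+T/r$. Since $\log r\geq1$, (\ref{T1b}) follows in the same way. \qed

\subsection{Proof of Theorem \ref{T2}}
\label{proofT2}
Given $\y$, the vector $\x$ is log-concave. Let $\Sigma_{\y}$ be its covariance, with eigenvalues $\sigma_i=\sigma_i(\y)>0$, and note that $\E\tr\Sigma_{\y}\leq d$. Put $\kappa=1/(2\pi e^3C_0^2)$. Let $\Pi_{\y}$ be the projection on the eigenvectors with $\sigma_i<\kappa$, and let $r_{\y}$ be its rank. We bound the information from both sides by the same sum of logarithms. The gap between the two bounds will control $\E r_{\y}$.

\textit{Step 1: a lower bound.} Fix $\y$, and project the conditional and unconditional distributions of $\x$ on the range of $\Pi_{\y}$. The first projection has entropy at most $\frac12\sum_{\sigma_i<\kappa}\log(2\pi e\sigma_i)$. The second has density at most $C_0^{r_{\y}}$, by (F1) and (F4). Projection does not increase the Kullback--Leibler divergence. Averaging over $\y$ and using the definition of $\kappa$, we get
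\begin{equation}
\label{low}
I(\x;\y)\geq\frac12\E\sum_{\sigma_i<\kappa}\log\frac{\kappa}{\sigma_i}+\E r_{\y}.
\end{equation}

\textit{Step 2: an upper bound.} Fix $\gamma\in[0,\kappa]$ and take $\delta,\tau$ as in Lemma \ref{L3}. Let $\Gamma_{\y}$ have the eigenvectors of $\Sigma_{\y}$ and the eigenvalues $\min(\kappa,\max(\sigma_i,\gamma))$. Given $\y$, draw $\bu$ from $N(\m_{\y},\tau\Gamma_{\y})$.

We have $\Gamma_{\y}\preceq\Sigma_{\y}+\gamma\Pi_{\y}$, and the Gaussian expectation of a convex function increases with the covariance. Adding independent noise with covariance $\tau\gamma\Pi_{\y}$ raises the expectation of $V_{\y}$ by at most $H\gamma r_{\y}/2$. So Lemma \ref{L3} gives
\begin{equation*}
\E V_{\y}(\bu)\leq\E V_{\y}(\x)+\delta Hd+\tfrac12H\gamma\,\E r_{\y}.
\end{equation*}
Now apply the variational inequality to the pair $(\y,\bu)$, with reference measure $P(\y)\otimes N(0,\tau\kappa\Id)$. By (\ref{norm}),
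\begin{equation*}
-\E V_{\y}(\bu)\leq\E\,KL\big(N(\m_{\y},\tau\Gamma_{\y}),N(0,\tau\kappa\Id)\big)\leq\frac{\eta}{2\tau\kappa}+\frac12\E\sum_{\sigma_i<\kappa}\log\frac{\kappa}{\max(\sigma_i,\gamma)}.
\end{equation*}
With $M=\eta/(2\tau\kappa)+\delta Hd$, the last two displays give
\begin{equation}
\label{up}
I(\x;\y)\leq M+\frac12\E\sum_{\sigma_i<\kappa}\log\frac{\kappa}{\max(\sigma_i,\gamma)}+\frac12H\gamma\,\E r_{\y}.
\end{equation}

\textit{Step 3: comparison.} Inequality (\ref{low}) and inequality (\ref{up}) with $\gamma=0$ give $\E r_{\y}\leq M$. Inequality (\ref{up}) with $\gamma=\kappa/(1+H)$ then gives
\begin{equation*}
I(\x;\y)\leq\frac{3+\log(1+H)}{2}\,M .
\end{equation*}
Take $\delta=\varepsilon/(2d(1+H)^2)$. The term $\delta Hd$ contributes at most $\varepsilon$, and $1/\tau\leq C\log^2(2d(2+H)/\varepsilon)$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T3}}
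\label{proofT3}
We assume $s=1$ by rescaling, and $R\geq1$ by enlarging $R$. For families of vectors indexed by $\y$, write $\langle\tb,\m\rangle=\E\tb_{\y}^T\m_{\y}$ and $\|\tb\|^2=\langle\tb,\tb\rangle$. In particular $\|\m\|^2=\eta$.

Let $(\x,\tilde{\y})$ be any pair with the same two marginal distributions as $(\x,\y)$, and let $\tilde{\m}$ be its family of class means. Given the marginals, the gain of a network $Q$ depends on the joint distribution only through $\E\tb_{\y}^T\x$. The gain of $Q$ on the new pair is at most $I(\x;\tilde{\y})$. Hence
\begin{equation}
\label{swap}
G(Q)\leq I(\x;\tilde{\y})+\langle\tb,\m-\tilde{\m}\rangle .
\end{equation}

\textit{Step 1: a network with positive gain has small $\|\tb\|$.} Subtracting a common vector from all $\tb_{\y}$ does not change $Q$. We may therefore assume $\E\tb_{\y}=0$, so that $|\tb_{\y}|\leq R$. Put
\begin{equation*}
f(\g,\y)=\tfrac12\sin(\tb_{\y}^T\g/R)-\tfrac12\sum_{\y'}P(\y')\sin(\tb_{\y'}^T\g/R).
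\end{equation*}
This function is bounded by $1$ and has mean zero in each argument. Let $(\g,\tilde{\y})$ have density $1+f$ with respect to $N(0,\Id)\otimes P(\y)$. Let $\x=\w+\g$, with $\w$ independent of this pair. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives $I(\x;\tilde{\y})\leq\|\tb\|^2/(4R^2)$. Since $\E\tb_{\y}=0$, we also have
\begin{equation*}
\langle\tb,\tilde{\m}\rangle=\frac{1}{2R}\E\left[|\tb_{\y}|^2e^{-|\tb_{\y}|^2/(2R^2)}\right]\geq\frac{0.3\,\|\tb\|^2}{R}.
\end{equation*}
By (\ref{swap}), $G(Q)\leq\|\tb\|\sqrt\eta-\|\tb\|^2/(20R)$. There is nothing to prove if $G(Q)\leq0$. So we may assume $\eta>0$ and $\|\tb\|\leq\rho_0:=20R\sqrt\eta$.

\textit{Step 2: the best network in a ball.} Let $\Psi(\rho)$ be the largest gain of a network with $\|\tb\|\leq\rho$. The maximum is attained, because the ball is compact and the gain tends to $-\infty$ as $\max b_{\y}-\min b_{\y}\to\infty$. Fix $\rho\geq\rho_0$ and a maximizer $Q^*$, with coefficients $\tb^*$ and normalizing function $e^{\Phi(\x)}$. Draw $\y^*$ from $Q^*(\cdot|\x)$. Let $\m^*$ be the class means of $(\x,\y^*)$ and put $I_\rho=I(\x;\y^*)$.

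Stationarity in the intercepts says that $\y^*$ has the same distribution as $\y$. Stationarity in $\tb$ says that $\m-\m^*=\mu\tb^*$, where $\mu\geq0$ and $\mu=0$ unless $\|\tb^*\|=\rho$. For $Q^*$ and $\y^*$ there is equality in (\ref{swap}), so $\Psi(\rho)=I_\rho+\mu\rho^2$. Applying (\ref{swap}) with $\tilde{\y}=\y^*$ to networks with $\|\tb\|\leq\rho/2$, we get
\begin{equation}
\label{rec}
\Psi(\rho/2)\leq I_\rho+\tfrac12\mu\rho^2=\tfrac12I_\rho+\tfrac12\Psi(\rho).
\end{equation}

The pair $(\x,\y^*)$ is correctly specified, so Theorem \ref{T1} applies to it. Its Fisher information is $T=\E|\tb^*_{\y^*}-\nabla\Phi(\x)|^2=\E\Delta\Phi(\x)$. Gaussian integration by parts, $\E\w=0$ and the convexity of $\Phi$ give
\begin{equation*}
\langle\tb^*,\m^*\rangle=\E[\x^T\nabla\Phi(\x)]=T+\E\big[\w^T(\nabla\Phi(\w+\g)-\nabla\Phi(\g))\big]\geq T\geq0 .
\end{equation*}
It follows that $\|\m^*\|^2\leq\|\m^*+\mu\tb^*\|^2=\eta$ and $T\leq\rho\sqrt\eta$. Inequality (\ref{T1b}) with $r=\rho/\sqrt\eta\geq20$ yields
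\begin{equation}
\label{Irho}
I_\rho\leq\frac\eta2\left(1+\log\frac{\rho}{\sqrt\eta}\right).
\end{equation}

\textit{Step 3: iteration.} The function $\Psi$ is bounded by $K\log2$. Iterating (\ref{rec}) and using (\ref{Irho}), we obtain
\begin{equation*}
G(Q)\leq\Psi(\rho_0)\leq\sum_{i\geq1}2^{-i}I_{2^i\rho_0}\leq\frac\eta2\big(1+\log(20R)+2\log2\big)\leq\frac\eta2(6+\log R).
\end{equation*}
This proves the theorem. \qed

\subsection{Proofs of Theorems \ref{T4} and \ref{T5}}
\label{proofT4}
Let $|S|\leq k$. By definition $\eta(S)\leq\eta(A_k)$. For independent features, subadditivity of conditional entropy gives $\sum_{j\in B}I(x_j;\y)\leq I(\x_B;\y)$ for every set $B$. In that case $\sum_{j\in S}I(x_j;\y)\leq I(\x_{B_k};\y)$.

(a) Lemma \ref{L1} and Theorem \ref{T1} give $I(\x_S;\y)\leq F\eta(S)/(2v)$. By Proposition \ref{P1}, $\eta(S)/(2v)$ is at most $I(\x_{A_k};\y)$. By the same proposition applied to single features, it is also at most $\sum_{j\in S}I(x_j;\y)$. This proves both claims.

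(b) A standardized log-concave variable satisfies $\E e^{c|x_j|}\leq2$, and hence $\log\E e^{ux_j}\leq Cu^2$ for $|u|\leq c/2$. Put $m=\E[x_j|\y]$. The variational inequality gives $I(x_j;\y)\geq c'\E\min(m^2,|m|)$ for a universal $c'>0$. Jensen's inequality gives $\E e^{c|m|}\leq2$. Splitting at $|m|=M\geq1$, we get
\begin{equation*}
\eta_j\leq CM\,I(x_j;\y)+Ce^{-cM/2}.
\end{equation*}
Let $L=\log(2k(2+H)/\varepsilon)$. Lemma \ref{L1} and Theorem \ref{T2} give $I(\x_S;\y)\leq CL^3\eta(S)+\varepsilon/2$. Take $M$ to be a large universal multiple of $L$. Then, for both $B=S$ and $B=A_k$,
\begin{equation*}
I(\x_S;\y)\leq CL^3\eta(B)+\varepsilon/2\leq F\sum_{j\in B}I(x_j;\y)+\varepsilon .
\end{equation*}
This proves both claims.

(c) Combine Theorem \ref{T3}, the inequality $\eta(S)\leq\eta(A_k)$ and Proposition \ref{P1}.

The proofs of (a) and (b) contain (\ref{subm}) for $A=\emptyset$. Their assumptions are preserved by conditioning on a value of $\x_A$ and recentring. In the Gaussian case this holds because the conditional precision matrix is a principal submatrix of $\Cov(\x)^{-1}$. Averaging over $\x_A$ gives (\ref{subm}) in general. Finally, let $S$ be optimal and let $A$ be the current set in forward selection. By (\ref{subm}) applied to $S\setminus A$, the next step gains at least $(\OPT_k-\varepsilon-I(\x_A;\y))/(Fk)$. The last claim of Theorem \ref{T5} follows by induction. \qed

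\subsection{Proof of Proposition \ref{P2}}
\label{proofP2}
The upper bound is Theorem \ref{T4}(a). For the lower bound, let $u$ be standard Gaussian. An \textit{$h$-block on $u$} consists of $L$ labels that are independent given $u$, each with log-odds $2u\sqrt{h/L}$. It is an Ising model without interactions, with curvature at most $h$.

Put $z=2(Lh)^{-1/2}\sum_l(y_l-1/2)$. As $L\to\infty$, we have $\E[z|u]\to u$ in mean square and $\E\Var(z|u)\to1/h$. So the squared correlation $\varrho^2$ of $z$ and $u$ tends to $h/(1+h)$. Linear prediction gives $\Var(\E[u|\y])\geq\varrho^2$ and $I(u;\y)\geq-\frac12\log(1-\varrho^2)$. The Cram\'er--Rao inequality gives $\Var(u|\y)\geq1/(1+h)$. Together with (\ref{T1a}), these bounds show that
\begin{equation}
\label{block}
\Var(\E[u|\y])\to\frac{h}{1+h},\qquad I(u;\y)\to\frac12\log(1+h).
\end{equation}

Fix $\delta>0$, put $\alpha=H/(1+H)$ and take $p=2k$. Attach an $H$-block to $u=k^{-1/2}(x_1+\cdots+x_k)$. Attach a separate $h$-block, with $h=(1+\delta)\alpha/k$, to each of $x_{k+1},\ldots,x_{2k}$. For large $k$ the whole model has curvature at most $H$.

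Let $L\to\infty$. For $j\leq k$ we have $\eta_j\to\alpha/k$. By Lemma \ref{L2}, $P(\y|x_j)$ has curvature at most $1/(k-1)$, so $I(x_j;\y)\leq\frac12\Lambda(1/(k-1))\eta_j$. For $j>k$ we have $\eta_j\to h/(1+h)$ and $I(x_j;\y)\geq\eta_j/2$. Since $\Lambda(1/(k-1))\to1$, both rankings select $x_{k+1},\ldots,x_{2k}$ when $k$ and then $L$ are large enough.

By (\ref{block}), the information of the selected features tends to $\frac k2\log(1+h)\leq(1+\delta)\alpha/2$. The information of $x_1,\ldots,x_k$ tends to $\frac12\log(1+H)$. Hence both suprema are at least $\Lambda(H)/(1+\delta)$, and $\delta$ was arbitrary. \qed

\begin{thebibliography}{99}
\bibitem{TK} G. Tsoumakas, I. Katakis, Multi-label classification: an overview, Int. J. Data Warehous. Min. 3 (2007).
\bibitem{ZZ} M.-L. Zhang, Z.-H. Zhou, A review on multi-label learning algorithms, IEEE Trans. Knowl. Data Eng. 26 (2014).
\bibitem{Teisseyre} P. Teisseyre, Feature ranking for multi-label classification using Markov Networks, arXiv:1602.07464 (2016).
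\bibitem{CVC} T. M. Cover, J. M. Van Campenhout, On the possible orderings in the measurement selection problem, IEEE Trans. Syst. Man Cybern. 7 (1977).
\bibitem{GE} I. Guyon, A. Elisseeff, An introduction to variable and feature selection, J. Mach. Learn. Res. 3 (2003).
\bibitem{DV} G. Doquire, M. Verleysen, Mutual information-based feature selection for multilabel classification, Neurocomputing 122 (2013).
\bibitem{FS} J. Fan, R. Song, Sure independence screening in generalized linear models with NP-dimensionality, Ann. Statist. 38 (2010).
\bibitem{KG} A. Krause, C. Guestrin, Near-optimal nonmyopic value of information in graphical models, UAI, 2005.
\bibitem{DK} A. Das, D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, ICML, 2011.
\bibitem{Tang} Z. Tang, One budget, many labels: a unified $\alpha$-fair framework for multi-label feature selection, arXiv:2611.32200 (2026).
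\bibitem{EKDN} E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban, Restricted strong convexity implies weak submodularity, Ann. Statist. 46 (2018).
\bibitem{Ef} S. Y. Efroimovich, Information contained in a sequence of observations, Probl. Inf. Transm. 15 (1979).
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, T. A. Courtade, A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors, arXiv:1902.08582 (2019).
\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015).
\bibitem{CFP} T. A. Courtade, M. Fathi, A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, Ann. Inst. H. Poincar\'e Probab. Statist. 55 (2019).
\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013).
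\bibitem{EM} R. Eldan, D. Mikulincer, Stability of the Shannon--Stam inequality via the F\"ollmer process, Probab. Theory Related Fields 177 (2020).
\bibitem{KL} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).
\bibitem{Kl} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).
\bibitem{EL} R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in: Geometric Aspects of Functional Analysis, Springer, 2014.
\bibitem{BK} P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog factors, preprint (2025).
\bibitem{Rao} C. R. Rao, Large sample tests of statistical hypotheses concerning several parameters with applications to problems of estimation, Proc. Cambridge Philos. Soc. 44 (1948).
\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).
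\bibitem{Nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).
\bibitem{KLnotes} B. Klartag, J. Lehec, Isoperimetric inequalities in high-dimensional convex sets, Bull. Amer. Math. Soc. 62 (2025).
\end{thebibliography}

\end{document}
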